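# A short proof of the iteration-complexity bound for subsampled cubic regularization with distinct sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gonçalves' iteration-complexity theorem for a cubic regularization method in which the function, gradient, and Hessian are sampled separately. The proof examines one trial, in which all samples coincide, and then sums one inequality. It gives the published statement, with the same hypotheses and constants, unless the backtracking factor $\alpha$ exceeds an explicit threshold that is always greater than 216. Without a restriction on $\alpha$, the published statement is false. We give a counterexample, and our proof covers every $\alpha>1$ with a correction of optimal order in $\alpha$. The same proof lowers the dependence on the ratio $N/m$ of data size to initial sample size from $(N/m)^{3/2}$ to $(N/m)^{1/2}$.

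**Keywords:** Cubic regularization, Subsampling, Composite optimization, Iteration-complexity.

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{j=1}^N f_j(x).\tag{1}$$

The components $f_j$ are of class $C^2$ and need not be convex. The function $h$ is proper, closed, and convex, and $F\ge F_{\rm low}>-\infty$ on $Q:=\operatorname{dom}h$.

The $\mathcal O(\varepsilon^{-3/2})$ complexity of cubic regularization is due to Nesterov and Polyak [7]. Grapiglia, Gonçalves, and Silva [5] adjust the regularization parameter and the accuracy of the model in a single backtracking loop, and Gonçalves [3] studies a subsampled method for smooth finite sums. In [4], Gonçalves treats (1) with separate samples for the function, gradient, and Hessian. The main result there, [4, Theorem 1], bounds the number of iterations needed to make the sampled stationarity residual at most $\varepsilon$.

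The only proof of that theorem known to us is the original one, which uses three lemmas. The first is a perturbation estimate involving four samples and their differences. The second bounds the regularization parameters by a case distinction and a backward argument by contradiction. The third sums the cubed step lengths and converts the result into a bound on the residuals.

We keep the standard plan of bounding the parameters and telescoping, and shorten it in two ways.

- The parameters move on a geometric grid, so it is enough to exhibit one grid point that they cannot pass. At that point all four samples coincide, and Taylor's inequalities for a single function apply. No estimate comparing different samples is needed.
- The step length can be eliminated between the two acceptance tests before summing. This removes the third lemma and improves the bound.

The elimination is a known device; see Doikov and Grapiglia [1, Theorem 2.4] and Fang, Marumo, and Takeda [2, Section 5.1]. The idea that a large parameter forces the samples to coincide is already in [4]. The averaged condition on the sampling errors, and its use in the last step of the proof, follow Grapiglia and Sachs [6, Theorem 2.7].

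The statement in [4] needs one correction, because its constant is too small for very large backtracking factors. Theorem 1 below holds for all $\alpha>1$ and has exactly the published constant when $\alpha\le(\sigma_{\max}/\sigma_0)^3$, which includes every $\alpha\le216$.

Section 2 recalls the method and states the results, and Subsection 2.1 proves them. Section 3, which the proofs do not use, shows that the correction is necessary. Section 4 concludes.

## 2 The method and its convergence analysis

All samples are nonempty subsets of $\{1,\dots,N\}$. For a sample $\mathcal A$, write

$$f_{\mathcal A}:=\frac1{|\mathcal A|}\sum_{j\in\mathcal A}f_j.\tag{2}$$

The following is Algorithm 1 of [4], with the inner indices on the samples suppressed.

**Algorithm 1 (S-CRM).**

**S0.** Take $x_0\in Q$, $\theta\ge0$, $\sigma_0>0$, $c>6$, and $\gamma_{\mathcal D^1},\gamma_{\mathcal D^2},\gamma_{\mathcal G},\gamma_{\mathcal H}\ge\alpha>1$. Take a sample $\mathcal F_0$ and samples $\tilde{\mathcal D}^1_0,\tilde{\mathcal D}^2_0,\tilde{\mathcal G}_0,\tilde{\mathcal H}_0\subset\mathcal F_0$. Put $t:=0$.

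**S1.** Let $i\ge0$ be the least integer with $\alpha^{i-1}\sigma_t\ge\sigma_0$. Pick $\mathcal D^1,\mathcal D^2,\mathcal G,\mathcal H\subset\mathcal F_t$, each at least as large as its counterpart in S0.

**S1.1.** Put $w:=\alpha^i\sigma_t$ and

$$M(y):=\langle\nabla f_{\mathcal G}(x_t),y-x_t\rangle+\frac12\langle\nabla^2f_{\mathcal H}(x_t)(y-x_t),y-x_t\rangle+\frac w6\|y-x_t\|^3.\tag{3}$$

Find $y$ and $h'(y)\in\partial h(y)$ with

$$M(y)+h(y)\le h(x_t),\qquad\|\nabla M(y)+h'(y)\|\le\theta\|y-x_t\|^2.\tag{4}$$

**S1.2.** Go to S2 if both of the following tests hold:

$$(f_{\mathcal D^1}+h)(x_t)-(f_{\mathcal D^2}+h)(y)\ge\frac wc\|y-x_t\|^3,\tag{5}$$

$$\|\nabla f_{\mathcal G}(y)+h'(y)\|\le\Big(\frac{c-3}{c}\,w+\sigma_0+\theta\Big)\|y-x_t\|^2.\tag{6}$$

Otherwise, replace each of the four samples $\mathcal A$ by a subset of $\mathcal F_t$ of size

$$\min\big\{\lceil\gamma_{\mathcal A}^{\,i}\sigma_t\rceil\,|\mathcal A|,\ |\mathcal F_t|\big\},\tag{7}$$

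increase $i$ by one, and go to S1.1.

**S2.** Record the current index and samples as $i_t,\mathcal D^1_t,\mathcal D^2_t,\mathcal G_t,\mathcal H_t$. Put $x_{t+1}:=y$ and $\sigma_{t+1}:=w/\alpha$. Pick a sample $\mathcal F_{t+1}$ with $|\mathcal F_{t+1}|\ge|\mathcal F_0|$, increase $t$ by one, and go to S1.

We call one pass through S1.1–S1.2 a *trial*, and $w$ its *weight*. A trial is *accepted* if (5) and (6) hold, and *rejected* otherwise. The standing assumption is that of [4]:

**(A1)** For every sample $\mathcal A$, the Hessian $\nabla^2f_{\mathcal A}$ is $L$-Lipschitz on $\mathbb R^n$.

The residual and the sampling error of iteration $t$ are

$$\begin{aligned}g_t&:=\|\nabla f_{\mathcal G_t}(x_{t+1})+h'(x_{t+1})\|,\\ \nu_t&:=\max\{|f_{\mathcal D^1_t}(x_t)-f(x_t)|,\ |f_{\mathcal D^2_t}(x_{t+1})-f(x_{t+1})|\}.\end{aligned}\tag{8}$$

With $m:=\min\{|\tilde{\mathcal D}^1_0|,|\tilde{\mathcal D}^2_0|,|\tilde{\mathcal G}_0|,|\tilde{\mathcal H}_0|\}$, set

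$$\sigma_{\max}:=\max\Big\{\frac{c(L+6\sigma_0)}{c-6},\frac Nm\Big\},\qquad\bar\sigma:=\alpha^k\sigma_0,\tag{9}$$

where $k$ is the least integer with $\alpha^k\sigma_0\ge\sigma_{\max}$. Since $\sigma_{\max}>6\sigma_0$, we have $k\ge1$.

**Theorem 1.** *Let $S:=\max\{\sigma_{\max},\alpha^{1/3}\sigma_0\}$ and*

$$K:=\frac{\big(\alpha(c-3)S+c(\sigma_0+\theta)\big)^{3/2}}{\alpha\sigma_0c^{1/2}}.\tag{10}$$

*Consider a run of Algorithm 1 in which $\frac1T\sum_{t=0}^{T-1}\nu_t\to0$. For $\varepsilon\in(0,1)$, let $T_0(\varepsilon)$ be the least nonnegative integer such that, for positive integers $T$,*

$$T\ge T_0(\varepsilon)\ \Longrightarrow\ \frac1T\sum_{t=0}^{T-1}\nu_t\le\frac{\varepsilon^{3/2}}{4K}.\tag{11}$$

*Then $\min_{0\le t<T}g_t\le\varepsilon$ for every positive integer*

$$T\ge\max\big\{2K(F(x_0)-F_{\rm low})\,\varepsilon^{-3/2},\ T_0(\varepsilon)\big\}.\tag{12}$$

*The same is true if $S$ is any number with*

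$$S^3\ge\sigma_0^2\bar\sigma.\tag{13}$$

**Remark 1.** Theorem 1 of [4] is this statement with $S=\sigma_{\max}$. The two coincide when $\alpha\le(\sigma_{\max}/\sigma_0)^3$, and this threshold exceeds $6^3=216$. The experiments in [4] use $\alpha=2$. Section 3 shows that the term $\alpha^{1/3}\sigma_0$ cannot be dropped and that its exponent cannot be lowered.

For summable errors, [4, Corollary 2] states a bound of order $(N/m)^{3/2}\varepsilon^{-3/2}$. The freedom in (13) gives a better one.

**Corollary 2.** *Suppose that $V:=\sum_{t=0}^\infty\nu_t<\infty$, and define $K$ by (10) with $S:=(\alpha\sigma_0^2\sigma_{\max})^{1/3}$. Then $g_t\to0$, and $\min_{0\le t<T}g_t\le\varepsilon$ for every positive integer*

$$T\ge K\,(F(x_0)-F_{\rm low}+2V)\,\varepsilon^{-3/2}.$$

*For fixed $\alpha,c,\sigma_0,\theta$, we have $K=\mathcal O\big(\sqrt{L+N/m}\big)$. The first $T$ iterations use at most $5(2T+k)$ evaluations of a sampled function, gradient, or Hessian.*

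### 2.1 Proof of Theorem 1 and Corollary 2

The only outside facts we use are Taylor's inequalities [7, Lemma 1]. If $\nabla^2\varphi$ is $L$-Lipschitz and $q$ is the second-order Taylor polynomial of $\varphi$ at $x$, then

$$|\varphi(y)-q(y)|\le\frac L6\|y-x\|^3,\qquad\|\nabla\varphi(y)-\nabla q(y)\|\le\frac L2\|y-x\|^2.\tag{14}$$

**Lemma 3.** *Every inner loop terminates, and $\sigma_t\in\{\sigma_0,\alpha\sigma_0,\dots,\bar\sigma\}$ for all $t$.*

*Proof.* The inclusion holds for $t=0$. If it holds for $t$, the first trial of iteration $t$ has weight $\max\{\sigma_t,\alpha\sigma_0\}\in\{\alpha\sigma_0,\dots,\bar\sigma\}$. Each rejection multiplies the weight by $\alpha$, and $\sigma_{t+1}$ is the accepted weight divided by $\alpha$. It therefore suffices to show that if the trial of weight $\bar\sigma$ is rejected, the next one is accepted.

At that rejection, each sample has size at least $m$, and each factor in (7) is at least $\alpha^i\sigma_t=\bar\sigma\ge N/m$. Hence all four samples of the next trial equal $\mathcal F_t$. In that trial, put $\varphi:=f_{\mathcal F_t}$ and $r:=\|y-x_t\|$. Its weight satisfies $w\ge\sigma_{\max}$, so $L\le(1-6/c)w$. By (3), (4), and (14),

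$$(\varphi+h)(y)\le\varphi(x_t)+M(y)+h(y)+\frac{L-w}6r^3\le(\varphi+h)(x_t)-\frac wcr^3,$$

$$\|\nabla\varphi(y)+h'(y)\|\le\|\nabla M(y)+h'(y)\|+\frac{L+w}2r^2\le\Big(\theta+\frac{c-3}cw\Big)r^2.$$

Thus (5) and (6) hold. □

*Proof of Theorem 1.* Condition (13) says that $\alpha^k\le(S/\sigma_0)^3$. The choice $S=\max\{\sigma_{\max},\alpha^{1/3}\sigma_0\}$ satisfies it: this is immediate for $k=1$, and for $k\ge2$ we have $\alpha^k\le\alpha^{3(k-1)}<(\sigma_{\max}/\sigma_0)^3$. So let $S$ be any number satisfying (13).

Fix $t$, and put $r:=\|x_{t+1}-x_t\|$ and $\lambda:=\sigma_{t+1}/\sigma_0$. By Lemma 3 and (13),

$$\lambda\ge1,\qquad\sigma_{t+1}=\lambda^{2/3}(\sigma_0^2\sigma_{t+1})^{1/3}\le\lambda^{2/3}S.$$

The accepted weight is $\alpha\sigma_{t+1}$. Using first (6), and then (5) with (8), we get

$$g_t^{3/2}\le\lambda\Big(\frac{c-3}c\alpha S+\sigma_0+\theta\Big)^{3/2}r^3=K\,\frac{\alpha\sigma_{t+1}}c\,r^3\le K\big(F(x_t)-F(x_{t+1})+2\nu_t\big).$$

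Summing over $t$ gives

$$\sum_{t=0}^{T-1}g_t^{3/2}\le K\big(F(x_0)-F_{\rm low}\big)+2K\sum_{t=0}^{T-1}\nu_t.\tag{15}$$

By (11) and (12), each of the two terms on the right is at most $T\varepsilon^{3/2}/2$. Hence $g_t\le\varepsilon$ for some $t<T$. □

*Proof of Corollary 2.* Since $\bar\sigma<\alpha\sigma_{\max}$, this $S$ satisfies (13), and both claims about $g_t$ follow from (15). The order of $K$ follows from $S^{3/2}=\sigma_0\sqrt{\alpha\sigma_{\max}}$. Iteration $t$ has at most $i_t+1=2+\log_\alpha(\sigma_{t+1}/\sigma_t)$ trials. By Lemma 3, these numbers sum to at most $2T+k$, and each trial uses at most five evaluations. □

## 3 Numerical examples

Both examples come from one family whose runs can be computed by hand. Let $n=1$ and $N\ge2$, let $h$ be the indicator function of $[0,1]$, and let

$$f_j(x):=-\frac x2+b_j,\qquad b_1:=-N,\quad b_N:=N,\quad b_j:=0\ \text{ otherwise}.$$

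Then $f(x)=-x/2$, and we may take $F_{\rm low}=-1/2$ and $L=0$. Choose $x_0=0$, $\sigma_0=1$, $\theta=0$, $c=12$, and an integer $\alpha\ge2$, with all growth factors equal to $\alpha$.

Let $\mathcal F_t=\{1,\dots,N\}$ for all $t$, and let all the other samples in S0 and S1 be singletons. Then $\sigma_{\max}=\max\{12,N\}$, and the four samples of a trial have a common size $p$. Take the first $p$ indices for $\mathcal D^1$ and the last $p$ for $\mathcal D^2$. Minimize $M+h$ exactly, so that

$$y=\min\{1,\ x_t+w^{-1/2}\}.$$

A trial is accepted if and only if $p=N$. Indeed, put $r:=y-x_t\in[0,1]$. If $p<N$, the left side of (5) is $r/2-2N/p<0$. If $p=N$, it is $r/2\ge wr^3/2$, and the left side of (6) is $wr^2/2$, so both tests hold. In particular, $\nu_t=0$ for all $t$, and $T_0(\varepsilon)=0$.

**Example 1 (the correction is necessary).** Let $N=2$. Every iteration rejects the weight $\alpha$ and accepts the weight $\alpha^2$. Thus $x_t=t/\alpha$ for $t\le\alpha$, and $g_t=1/2$ for $0\le t<\alpha-1$. The conclusion of Theorem 1 therefore fails for $\varepsilon=1/4$ and $T=\alpha-1$. For these values, condition (12) reads

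$$\alpha-1\ge8K=\frac{8(9\alpha S+12)^{3/2}}{\alpha\sqrt{12}}.\tag{16}$$

With $S=\sigma_{\max}=12$ and $\alpha=10^7$, the right side is less than $8.4\cdot10^6$, so (16) holds. This contradicts [4, Theorem 1] as printed. Moreover, every valid choice of $S$ must violate (16), which forces $S>\alpha^{1/3}/16$ for all large $\alpha$.

**Example 2 (the parameters can exceed $\sigma_{\max}$).** Let $N=13$ and $\alpha=2$, so that $\sigma_{\max}=13$ and $\bar\sigma=16$. The first two iterations are as follows.

| $t$ | Rejected trials $(w,p)$ | Accepted trial $(w,p)$ | $\sigma_{t+1}$ |
|---|---|---|---|
| 0 | $(2,1),\ (4,2),\ (8,8)$ | $(16,13)$ | 8 |
| 1 | $(8,1),\ (16,8)$ | $(32,13)$ | 16 |

The upper bound in Lemma 3 is attained, and the bound $\sigma_t\le\sigma_{\max}$ of [4, Lemma 5] fails. The argument there estimates the sample sizes of a trial from its own weight, whereas (7) uses the index of the preceding trial. Theorem 1 shows that the published complexity bound nevertheless holds here, as it does whenever $\alpha\le(\sigma_{\max}/\sigma_0)^3$.

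## 4 Conclusion

The complexity of Algorithm 1 rests on two facts. A rejection at weight $\bar\sigma$ is always followed by an acceptance, and the two tests together bound $g_t^{3/2}$ by a multiple of the sampled decrease. These facts give the theorem of [4], with the correction required for very large $\alpha$, and reduce its dependence on $N/m$ to a square root.
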